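# On–Off Arrivals with Unequal Sessions Can Erase the Statistical Multiplexing Gain of Virtual Base Station Pools

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pooling virtual base stations (VBSs) saves computational resource because a large pool needs little more than its mean load. Liu et al. derived this for Poisson arrivals and unit demands, and proposed bursty arrivals and unequal demands as extensions. For exponential session durations and complete sharing, the conclusion survives either on–off arrivals or several session types. We show that it does not survive both. For every on–off source that is active a fraction $\pi<1$ of the time, and every $\varepsilon>0$, we construct two VBS classes with the following property. When fully provisioned, a large pool has utilization at most $\pi+\varepsilon$ and blocks at most a fraction $\varepsilon$ of its sessions. Once a fraction $\varepsilon$ of its computational resource is removed, it blocks at least $1-\varepsilon$ of them in steady state. One of these classes is overloaded on the radio side. If instead every session type has radio blocking at most $B$, the worst-case large-pool ratio of required resource to mean load is exactly $1/(1-B)$, for any tolerated increase in blocking between $0$ and $1-B$. The constructions use extreme parameters, which do not depend on the pool size. A modified admission rule restores the full gain.

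**Index Terms**—C-RAN, VBS pooling, statistical multiplexing, interrupted Poisson process, congestion collapse.

## I. Introduction

A cloud radio access network (C-RAN) runs the baseband processing of many cells as virtual base stations (VBSs) on shared hardware. Independent cells seldom peak together, so the operator expects to install far less than the sum of their peak requirements. This saving has to pay for the fronthaul, and it is therefore important to know which traffic assumptions it rests on.

Liu, Zhou, Gong, Niu and Xu [1], [2] quantified the saving with a session-level Markov model. A session needs a radio server (r-server) in its own VBS and a computational server (c-server) in the pool, and is admitted whenever both are available. They found that the blocking probability stays close to the radio blocking probability until the number of c-servers falls to a *knee point*. The normalized gap between this point and the mean load is the residual pooling gain, and in their analysis it decays at least as fast as the inverse square root of the pool size. The conclusion of [1] proposes extending the model to unequal demands, to coexisting session types, and to the interrupted Poisson process (IPP).

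Later work treats fronthaul pooling [3], finite user populations [4], and multiservice batch arrivals [5]. Like [1], it relies on product-form distributions. An IPP, which switches the arrivals on and off, has no such form in general. One might regard this as a computational nuisance only. The VBSs of a fully provisioned pool are still independent, so their total load is exponentially unlikely to exceed its mean by a fixed percentage. It is tempting to conclude that the c-servers above that level can be removed. We prove that this conclusion can be wrong by the largest possible margin.

The closest earlier results concern multiple stable regimes in loss networks, surveyed in [11]. Such regimes arise from rerouting [6], from reservation controls on several resources [7], and from customers of unequal sizes moving between cells [8]. Metastability of the models in [6] and [8] is analyzed in [9], [10]. As in [8], our constructions use session types that exclude each other from a cell. Our pools, however, have no mobility, rerouting, retrials or reservation. The VBSs interact only through one capacity, which can lie far above their mean load. We also prove that the congested regime carries almost all of the stationary probability, and we determine how much capacity it can defeat. We know of no earlier result of this kind for such pools.

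We consider exponential session durations and the admission rule of [1]. Our contributions are the following.

- **Loss of the gain.** For every on–off source, however mild its interruptions, there are session types for which a large pool loses all but an arbitrarily small part of its multiplexing gain (Theorem 3). Every session uses a single c-server. The bursty VBSs are overloaded while active.
- **The exact worst case at each QoS level.** If all radio blocking probabilities are at most $B$, the worst-case large-pool ratio of knee point to mean load is $1/(1-B)$, for blocking tolerances below $1-B$. Just below that level, almost every session can be blocked (Theorem 4 and Corollary 1).
- **The role of each ingredient.** By standard arguments, the square-root law holds if the arrivals are Poisson, or if each VBS has one session type, or if rejected sessions are made to hold their r-servers (Theorem 1).

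Section II sets up the model. Section III bounds the blocking probability, and Section IV states the limits on the multiplexing gain. Section V describes the constructions, Section VI gives numerical values, and Section VII concludes. Proofs are in the appendices.

## II. Model Formulation

### A. Session Arrivals, Demands, and Admission Control

A pool has $M_v$ VBSs of class $v$, and $|\mathbf M|$ VBSs in total. They share $N$ c-servers. A *class* is specified by three items:

- a number $K$ of r-servers;
- a source that turns on at rate $\nu\pi$ and off at rate $\nu(1-\pi)$, where $\nu>0$ and $0<\pi\le1$;
- finitely many session types.

While the source is on, sessions of type $j$ arrive at rate $\lambda_j$. An admitted session holds $r_j\le K$ r-servers and $c_j$ c-servers for an exponential time of rate $\mu_j$, whatever the source does afterwards. The demands $r_j,c_j$ are positive integers. All sources, arrival clocks and durations are independent. The source is on a fraction $\pi$ of the time, and $\pi=1$ gives Poisson arrivals.

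Unless stated otherwise, the pool uses *complete sharing*: a session is admitted exactly when its r-servers and c-servers are available. The real-time model of [1] is the case of Poisson arrivals and one type per class, with $r=c=1$.

The pool is a finite Markov chain with a single closed class of states, and probabilities refer to its stationary law. Let $S$ be the number of busy c-servers. The blocking probability $P^{\rm b}_{ij}(N)$ is the probability that VBS $i$ cannot admit type $j$, given that its source is on. The overall blocking probability $P^{\rm b}(N)$ is the average of these values, weighted by mean arrival rates.

### B. The Unconstrained Pool and the Knee Point

A tilde denotes the *unconstrained pool*, in which $N=\infty$. Its VBSs are independent, and $\tilde P^{\rm b}_{ij}$ is the radio blocking probability. Let $C_i$ be the largest number of c-servers that VBS $i$ can occupy. Full provisioning means $N=N_0:=\sum_i C_i$, which is equivalent to $N=\infty$.

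The *offered load* $A$ and the *carried load* $m$ are

$$
A=\sum_{i,j}\frac{c_{ij}\pi_i\lambda_{ij}}{\mu_{ij}},\qquad
m=\mathrm E\,\tilde S=\sum_{i,j}\frac{c_{ij}\pi_i\lambda_{ij}}{\mu_{ij}}\bigl(1-\tilde P^{\rm b}_{ij}\bigr), \tag{1}
$$

where the last equality is Little's law. The utilization is $\eta=m/N_0$. In [1], the large-pool gain is $1-\eta$.

**Definition 1 (Knee Point).** For a tolerance $\delta\in(0,1)$, the knee point $N^*(\delta)$ is the least $N$ such that

$$
P^{\rm b}_{ij}(N)\le \tilde P^{\rm b}_{ij}+\delta\quad\text{for all } i,j. \tag{2}
$$

The residual pooling gain is $g_r^*=N^*(\delta)/N_0-\eta$.

## III. Blocking Probability

### A. When the Carried Load Suffices

We first record three cases in which the square-root law holds. The third uses the following *phantom rule*. A session that finds r-servers but too few c-servers is rejected, and its r-servers are then withheld for an exponential time with the rate of its type.

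**Theorem 1 (Square-Root Provisioning).** *Suppose that*

$$
N\ge m+\max_i C_i+\sqrt{\tfrac12\ln(1/\delta)\textstyle\sum_i C_i^2}.
$$

*Then (2) holds in each of the following cases:*

*(a) all arrivals are Poisson;*

*(b) each VBS has a single session type;*

*(c) the pool uses the phantom rule.*

*Proof:* See Appendix A.

For a fixed finite set of classes, each case gives $g_r^*\le O(|\mathbf M|^{-1/2})$.

### B. The Offered Load Always Suffices

**Theorem 2 (Offered-Load Provisioning).** *For every finite set of classes there is a constant $\Gamma$ such that every pool built from these classes satisfies (2) whenever $N\ge A+\Gamma\sqrt{|\mathbf M|/\delta}$.*

*Proof:* See Appendix A.

This bound provides c-servers even for the sessions that the radio constraint would reject. Section IV shows that its leading term cannot be reduced in general.

### C. Stationary Weight of a Congested Region

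The lower bounds compare the difficulty of entering a congested region with that of leaving it. This principle comes from Freidlin–Wentzell theory [12], and an elementary version is enough here.

**Lemma 1 (Entry Versus Escape).** *Consider a finite irreducible continuous-time Markov chain whose total jump rate is at most $\Lambda$ in every state. Let $\mathcal C$ and $\mathcal O$ be disjoint sets of states, and let $\mathcal B$ be any set of states. Assume the following.*

*(i) From every state of $\mathcal O$, the chain reaches $\mathcal C$ within time $T$ with probability at least $q_{\rm in}>0$.*

*(ii) After any jump out of $\mathcal C$, the chain reaches $\mathcal O$ without visiting $\mathcal C\cup\mathcal B$ with probability at most $q_{\rm out}$.*

*Then the stationary law satisfies*

$$
\Pr\{\mathcal O\}\le \Lambda T\,\frac{q_{\rm out}+\Pr\{\mathcal B\}}{q_{\rm in}} .
$$

*Proof:* See Appendix B.

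## IV. Statistical Multiplexing Gain

In both theorems below, the classes are fixed first and the pool then grows, as in the large-pool limit of [1].

**Theorem 3 (Loss of the Multiplexing Gain).** *Fix $\pi,\varepsilon\in(0,1)$ and $\nu>0$. There exist a class 1, with source parameters $(\pi,\nu)$ and two session types, and a class 2, with Poisson arrivals and one session type, such that every session uses one c-server and the following holds for all large $M_1$.*

*(a) If $M_2=0$ or $M_2=\lfloor\pi M_1/8\rfloor$, then $\eta\le\pi+\varepsilon$, and yet*

$$
\Pr\{S=N\}\ge1-\varepsilon\quad\text{for every }N\le(1-\varepsilon)N_0 .
$$

*(b) If $M_2=\lfloor\pi M_1/8\rfloor$, then $\tilde P^{\rm b}\le\varepsilon$, and yet*

$$
P^{\rm b}(N)\ge1-\varepsilon\quad\text{for every }N\le(1-\varepsilon)N_0 .
$$

*Proof:* See Appendix C.

For $\delta<1-2\varepsilon$, part (b) gives $g_r^*\ge1-\eta-\varepsilon$. Every pool has $g_r^*\le1-\eta$, so this is the largest possible value up to $\varepsilon$.

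The bursty VBSs in Theorem 3 are heavily overloaded while their sources are on. In [1], every class has a small radio blocking probability. The next result shows that no such requirement prevents the collapse.

**Theorem 4 (Collapse at Any QoS Level).** *Fix $B,\varepsilon\in(0,1)$. There exist two classes, in which every session uses one r-server, and a constant $\xi>0$ with the following properties. All radio blocking probabilities satisfy $\tilde P^{\rm b}_{ij}\le B$. For all large $M_1$ and $M_2=\lceil\xi M_1\rceil$,*

$$
P^{\rm b}(N)\ge1-\varepsilon\quad\text{for every }N\le(1-\varepsilon)\frac{m}{1-B}.
$$

*Proof:* See Appendix D.

**Corollary 1 (Exact Worst-Case Knee Point).** *Let $0<B<1$ and $0<\delta<1-B$. Consider all sequences of pools with $|\mathbf M|\to\infty$, each sequence built from a finite set of classes whose radio blocking probabilities are at most $B$. Over these sequences,*

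$$
\sup\ \limsup_{|\mathbf M|\to\infty}\frac{N^*(\delta)}{m}=\frac1{1-B}.
$$

*Proof:* By (1), $A\le m/(1-B)$. Also $m$ grows linearly in $|\mathbf M|$, so Theorem 2 gives the upper bound. For the lower bound, apply Theorem 4 with $\varepsilon<1-B-\delta$. For every $N$ in the stated range, some type has blocking probability above $B+\delta$, so (2) fails. Now let $\varepsilon\to0$. ∎

**Remark 1.** For small $\varepsilon$, both theorems cover capacities $N$ that exceed $m$ by a fixed percentage. At these capacities $\Pr\{\tilde S>N\}$ is exponentially small in the pool size. The load histogram of a fully provisioned pool therefore cannot, by itself, certify that c-servers may be removed.

**Remark 2.** Theorems 3 and 4 concern complete sharing. By Theorem 1(c), they cannot hold for all admission rules. They also concern the steady state, and an uncongested pool may run for a very long time before it collapses. The proofs show, however, that one simultaneous burst of bounded duration causes congestion with probability at least $1/2$.

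## V. Example Scenarios

Both constructions use *short* and *long* sessions. During a burst, short sessions take the r-servers and keep long sessions out. They leave when the burst ends, so they cost little computation on average. When the pool is full, short sessions are rejected and r-servers become vacant. Long sessions then enter, outlast the burst, and keep the pool full.

### A. Unequal Radio Demands

For Theorem 3, a VBS has $K=n^2$ r-servers. A short session uses $n$ of them and a long session uses $n+1$. With $u$ short and $\ell$ long sessions, the radio constraint is $n(u+\ell)+\ell\le n^2$. Equivalently,

$$
u+\ell\le n-1\qquad\text{or}\qquad(u,\ell)=(n,0). \tag{3}
$$

Call a VBS *open* if its source is on and $u+\ell\le n-2$. Both types fit in an open VBS, and long sessions can enter no other.

In the unconstrained pool, heavy short traffic holds an active VBS at $(n,0)$, two departures away from being open. In a full pool, a counting argument forces many active VBSs to be open.

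### B. Unequal Computational Demands

For Theorem 4, the main class has $K=1$. A long session uses one c-server and a short session uses $c$ of them. A nearly full pool can thus admit long sessions while it rejects short ones.

Such a VBS is exactly solvable when $N=\infty$. Let $x=\Pr\{\text{idle}\mid\text{on}\}$, so that every type has radio blocking $1-x$. By Little's law, type $j$ is in service with probability $\pi x\lambda_j/\mu_j$. The balance equation of the state $(j,\text{off})$ is

$$
\nu(1-\pi)\Pr\{j,\text{on}\}=(\mu_j+\nu\pi)\Pr\{j,\text{off}\}. \tag{4}
$$

Hence the source is on for a fraction $(\mu_j+\nu\pi)/(\mu_j+\nu)$ of the time that type $j$ is in service. Summing over the on states gives

$$
\frac1x=1+\sum_j\frac{\lambda_j}{\mu_j}\cdot\frac{\mu_j+\nu\pi}{\mu_j+\nu}. \tag{5}
$$

The second class is a small population of rarely active hotspots that carry only long sessions. They add little load, but make the congested region easier to enter than to leave.

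## VI. Numerical Results

The values below come from the formulas and theorems, not from simulation.

Equation (5) shows the feedback with moderate parameters. Take $\pi=1/20$ and $\nu=18$. Let $(\lambda,\mu,c)$ be $(10,1,1)$ for long sessions and $(510,153,2)$ for short ones. Then $x=1/5$, and the VBS occupies $1/6$ of a c-server on average. If all short sessions are rejected, then $x=1/2$ and it occupies $1/4$. Rejecting traffic raises the computational load by half.

Theorem 3 with $\pi=\varepsilon=0.005$ gives large pools that use at most 1% of their c-servers and block at most 0.5% of their sessions. After 0.5% of the c-servers are removed, they block at least 99.5%.

For $B=1\%$, the factor in Corollary 1 is only about $1.0101$. Omitting this margin can nevertheless be costly. Theorem 4 with $\varepsilon=0.001$ gives large pools that block at least 99.9% of their sessions for every $N\le1.009\,m$.

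The rates and pool sizes required by our proofs are far beyond practical values.

## VII. Conclusion

We determined how far the large-pool law of [1] extends to on–off arrivals and multiple session types, for exponential durations and complete sharing. It extends to either one. With both, essentially the whole gain can be lost. If radio blocking is at most $B$, the exact worst-case provisioning factor is $1/(1-B)$. Withholding the r-servers of rejected sessions restores the law.

Three questions remain open. The first is whether homogeneous pools attain the factor $1/(1-B)$. The second is whether a collapse can occur under IPP arrivals when the types differ only in duration. The third is how strong the effect is for measured traffic and pools of practical size.

## Appendix A: Proofs of Theorems 1 and 2

*Theorem 1.* Fix $i$ and $j$. In the unconstrained pool, let $E$ be the event that VBS $i$ has r-servers for type $j$ but $\tilde S+c_{ij}>N$. On $E$, the other VBSs use more than $N-C_i$ c-servers. Their loads are mutually independent, are independent of VBS $i$, lie in the intervals $[0,C_k]$, and have total mean at most $m$. Hoeffding's inequality [14] gives

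$$
\Pr\{E\mid i\text{ on}\}\le\exp\Bigl(-2(N-m-C_i)^2\big/\textstyle\sum_kC_k^2\Bigr)\le\delta .
$$

(a) The stationary law is the unconstrained law conditioned on $\tilde S\le N$ [11, Sec. 2.1]. The admission event is contained in $\{\tilde S\le N\}$, so conditioning can only raise its probability. Its unconditioned probability is $1-\tilde P^{\rm b}_{ij}-\Pr\{E\}$.

(b) Drive both pools by the same sources and arrivals. When a VBS holds equally many sessions in both, let its departures coincide. In that situation, an arrival admitted by the constrained pool is admitted by the other as well. Hence no VBS ever holds more sessions in the constrained pool. A rejection there implies either $E$ or a rejection in the unconstrained pool.

(c) Real and phantom sessions together evolve as the unconstrained pool, and $S\le\tilde S$. The same implication follows. ∎

*Theorem 2.* Let $\hat c$ be the largest computational demand. The load $S$ is dominated by that of a system that admits every arrival. The latter is a sum of $|\mathbf M|$ independent terms with total mean $A$. Each term has variance at most a constant $v$ determined by the classes. For $N>A+\hat c$, Chebyshev's inequality gives

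$$
\beta:=\Pr\{S>N-\hat c\}\le\frac{v|\mathbf M|}{(N-A-\hat c)^2}.
$$

Let $\mathcal A$ be the generator of VBS $i$ in the unconstrained pool. Let $\varphi$ indicate that this VBS is on and lacks r-servers for type $j$. Its chain is finite and irreducible, so $\mathcal Ah=\varphi-\pi_i\tilde P^{\rm b}_{ij}$ has a solution $h$, which depends only on the class and on $j$.

Apply the generator of the constrained pool to $h$. The result has stationary mean zero. It differs from $\mathcal Ah$ only when $S>N-\hat c$, and then by at most $H_0=2\|h\|_\infty\sum_k\lambda_{ik}$. Therefore

$$
\pi_iP^{\rm b}_{ij}(N)\le\mathrm E\varphi+\beta\le\pi_i\tilde P^{\rm b}_{ij}+(H_0+1)\beta .
$$

A large enough $\Gamma$ makes $(H_0+1)\beta\le\pi_i\delta$ for all of the finitely many classes and types. ∎

## Appendix B: Proof of Lemma 1

An *escape* is a part of the trajectory that starts with a jump out of $\mathcal C$ and ends on first reaching $\mathcal O$, with no visit to $\mathcal C$ in between. A *return* is defined with the two sets exchanged. Escapes and returns alternate, so they have the same stationary rate $r$.

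By (ii), escapes that avoid $\mathcal B$ have rate at most $\Lambda q_{\rm out}$. Every other escape contains a jump into a state of $\mathcal B$. Jumps into a state are as frequent as jumps out of it, so these escapes have rate at most $\Lambda\Pr\{\mathcal B\}$. Thus $r\le\Lambda(q_{\rm out}+\Pr\{\mathcal B\})$.

If the chain is in $\mathcal O$ at time $0$ and reaches $\mathcal C$ by time $T$, then a return ends in $(0,T]$. Hence $q_{\rm in}\Pr\{\mathcal O\}\le rT$. ∎

## Appendix C: Proof of Theorem 3

### 1) Parameters

Multiplying all rates by a constant preserves the stationary law. We may therefore choose $\nu$ freely and rescale time at the end. Set

$$
n=\lceil3/\varepsilon\rceil,\quad b=\frac\pi8,\quad \kappa=\frac b{5n^2},\quad \theta=\frac{2+\ln(5/\pi)}{2b},\quad H=ne^{\theta+1},
$$

$$
\nu=\max\Bigl\{\frac H{\kappa b},\frac{4n^2}{b^2\varepsilon}\Bigr\},\qquad \sigma'=H+\nu(\theta n+2),\qquad \sigma=\frac{16n^2\sigma'}{b^3}.
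$$

The last parameter $\mu$ is taken large in terms of these constants. Put

$$
\lambda=\mu^2,\qquad p=\sigma/\mu,\qquad\gamma=pb/(8n).
$$

In particular, we require $\mu\ge n$, $np\le1/2$ and $\gamma\le\kappa^2$.

Class 1 is the VBS of Section V-A. Short sessions have arrival rate $(1-p)\lambda$ and departure rate $\mu$. Long sessions have arrival rate $p\lambda$ and departure rate $1$.

Class 2 has $K=r=c=1$, Poisson arrival rate $32\lambda/\varepsilon$, and departure rate $64\lambda/\varepsilon^2$. Its unconstrained utilization and blocking probability are at most $\varepsilon/2$.

Write $M=M_1$. In both cases of the theorem, $M_2\le bM$ and $N_0=nM+M_2$. Thus $(1-\varepsilon)N_0\le(n-2)M$, and it suffices to treat $N\le(n-2)M$.

### 2) The unconstrained pool

Consider one VBS of class 1, and put

$$
x_k=\Pr\{\ell=k\},\quad y_k=\Pr\{\ell=k,\ 1\le u\le n-1\},\quad a_k=\lambda\Pr\{\ell=k,\text{ open}\}.
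$$

Balance between the levels $\ell=k$ and $\ell=k+1$ gives $(k+1)x_{k+1}=pa_k$.

The function $\min(u,n-1)\mathbf 1\{\ell=k\}$ rises by one at each short admission in an open state with $\ell=k$. It falls by one at a short departure from a state counted in $y_k$. It falls by at most $n-1$ when $\ell$ leaves $k$, and it falls at no other time. Its mean drift is zero, so

$$
(1-p)a_k\le n\mu y_k+(n-1)(kx_k+pa_k).
$$

Since $np\le1/2$, it follows that $x_{k+1}\le pa_k\le2n\sigma(y_k+kx_k/\mu)$. Hence $x_1\le2n\sigma y_0$ and $x_{k+1}\le4n\sigma x_k$, which give

$$
\Pr\{\ell\ge1\}\le(4n\sigma)^ny_0 .
$$

Balance for $u\mathbf 1\{\text{off}\}$ gives $\mathrm E[u;\text{off}]\le n\nu/\mu$. Balance for $u$ gives

$$
(1-p)\lambda\Pr\{\text{on},\ \ell=0,\ u\le n-1\}\le n\mu.
$$

Together these imply $y_0\le n(\nu+2)/\mu$. Consequently, for large $\mu$,

$$
\mathrm E[u+\ell]\le n\pi+\mathrm E[u;\text{off}]+n\Pr\{\ell\ge1\}\le n(\pi+\varepsilon).
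$$

This proves $\eta\le\pi+\varepsilon$ for both values of $M_2$.

### 3) Counting open VBSs

Now fix $N\le(n-2)M$. With all sums taken over class 1, define

$$
F=N-\sum_i\ell_i,\qquad S_1=\sum_i(u_i+\ell_i),\qquad D=(n-1)M-N\ge M,
$$

$$
h_i=n-1-\ell_i,\qquad V=\sum_{i\text{ off}}h_i,\qquad Z=\sum_ih_i\bigl(\mathbf 1\{i\text{ off}\}-(1-\pi)\bigr).
$$

By (3), $h_i\ge0$. Also $\sum_ih_i=D+F$, so $Z=V-(1-\pi)(D+F)$.

Let $R$ be the number of open VBSs. Since $\sum_iu_i\le F$,

$$
nR\ge\sum_{i\text{ on}}(h_i-u_i)\ge(D+F-V)-F=D-V. \tag{6}
$$

Moreover $D-V=\pi D-(1-\pi)F-Z\ge8bM-F-Z$. Therefore

$$
F\le4bM\ \text{ and }\ Z\le2bM\quad\Longrightarrow\quad D-V\ge2bM. \tag{7}
$$

We apply Lemma 1 with $\mathcal C=\{F\le2bM\}$, $\mathcal O=\{F\ge4bM\}$ and $\mathcal B=\varnothing$.

### 4) A drift estimate

We use an exponential test function, in the manner of [13]:

$$
f=\exp(\theta F+\kappa V+\gamma wS_1),\qquad w=\frac{(D-V-bM)^+}{nM}\in[0,1].
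$$

It satisfies $e^{\theta F}\le f\le e^{\theta F+M}$. Let $\mathcal L$ be the generator of the pool. A transition that changes $\ln f$ by $\Delta$ contributes its rate times $e^\Delta-1$ to $\mathcal Lf/f$. Transitions of class 2 contribute nothing. The others form three groups.

*Long departures.* Their total rate is at most $nM$, and each has $\Delta\le\theta+1$. They contribute at most $HM$.

*Admissions and short departures.* These leave $V$ and $w$ unchanged. The factor $e^\Delta-1$ is at most $-1/2$ for a long admission, at most $2\gamma w$ for a short admission, and at most $-\gamma w/2$ for a short departure.

If $w=0$ or $S=N$, no term is positive. If $w>0$ and $S<N$, then $R\ge bM/n$ by (6), and admissions contribute at most

$$
-\tfrac12p\lambda\frac{bM}n+2\gamma\lambda M=-2\gamma\lambda M. \tag{8}
$$

So the total contribution of this group is never positive.

Suppose in addition that $F>2bM$ and $D-V\ge2bM$, so that $w\ge b/n$. If $S=N$, there are at least $F-M_2\ge bM$ short sessions. Their departures contribute at most $-\gamma\mu b^2M/(2n)=-\sigma'M$. If $S<N$, then (8) gives a stronger bound. Hence

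$$
F>2bM\ \text{ and }\ D-V\ge2bM\quad\Longrightarrow\quad\text{this group contributes at most }-\sigma'M. \tag{9}
$$

*Source switches.* A switch at VBS $i$ changes $V$ by $\pm h_i$ and changes $\gamma wS_1$ by at most $\gamma n$. Thus $|\Delta|\le2\kappa n\le1$, and

$$
e^\Delta-1\le\Delta+\Delta^2\le\pm\kappa h_i+5\kappa^2n^2=\pm\kappa h_i+\kappa b .
$$

Switches have total rate at most $\nu M$. They give $V$ the drift

$$
\nu(1-\pi)(D+F-V)-\nu\pi V=-\nu Z. \tag{10}
$$

They therefore contribute at most $\nu\kappa(bM-Z)$. This is at most $\nu M$, because $|Z|\le nM$.

### 5) Escape and entry

Let $2bM<F<4bM$. If $Z>2bM$, then $\mathcal Lf/f\le(H-\nu\kappa b)M\le0$. If $Z\le2bM$, then (7) and (9) give $\mathcal Lf/f\le(H+\nu-\sigma')M\le0$. So $f$ is a supermartingale until $\mathcal C\cup\mathcal O$ is reached. Just after a jump out of $\mathcal C$ we have $F\le2bM+1$. By optional stopping, we may take

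$$
q_{\rm out}=\exp(\theta+M-2\theta bM)=e^{\theta-M}(\pi/5)^M .
$$

From any initial state, a given source is on throughout $[1/\nu,2/\nu]$ with probability at least $\pi(1-e^{-1})e^{-1}\ge\pi/5$. Condition on this event for all $M$ sources of class 1. The sources evolve autonomously, so the conditioning does not alter the session rates.

During this interval there are no switches, and $D-V=D\ge M$. By (9), the drift of $f$ outside $\mathcal C$ is at most $-(\sigma'-H)Mf$. Since $1\le f\le e^{(\theta n+1)M}$, the probability of avoiding $\mathcal C$ for the whole interval is at most

$$
\exp\bigl((\theta n+1)M-(\sigma'-H)M/\nu\bigr)=e^{-M}\le\tfrac12 .
$$

We may thus take $T=2/\nu$ and $q_{\rm in}=\frac12(\pi/5)^M$. As $\Lambda=O(M)$, Lemma 1 yields, uniformly in $N$,

$$
\Pr\{F\ge4bM\}=O(Me^{-M}). \tag{11}
$$

### 6) The pool is almost always full

By (10), switches contribute at most $-2\nu Z^2+\nu n^2M$ to $\mathcal L(Z^2)$. A change in some $\ell_i$ changes $Z$ by at most $1$, and $Z^2$ by at most $2nM$. Such changes have stationary rate $2\,\mathrm E\sum_i\ell_i\le2nM$. Hence

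$$
2\nu\,\mathrm EZ^2\le\nu n^2M+4n^2M^2.
$$

By the choice of $\nu$, this gives $\Pr\{Z>2bM\}\le\varepsilon/8+O(1/M)$. Combining it with (6), (7) and (11), we get

$$
\Pr\{R<2bM/n\}\le\varepsilon/8+o(1).
$$

The mean admission rate of class 1 equals its mean departure rate, so $\lambda\,\mathrm E[R;S<N]\le\mu nM$. For large $\mu$ it follows that

$$
\Pr\{S<N,\ R\ge2bM/n\}\le\frac{n^2}{2b\mu}\le\frac\varepsilon8 .
$$

Thus $\Pr\{S=N\}\ge1-\varepsilon/2$ for all large $M$, which proves (a).

If $M_2=\lfloor bM\rfloor\ge bM/2$, class 1 produces at most a fraction $\varepsilon/2$ of all arrivals. Hence $\tilde P^{\rm b}\le\varepsilon$. The Poisson arrivals of class 2 find the pool full with probability at least $1-\varepsilon/2$. So $P^{\rm b}(N)\ge(1-\varepsilon/2)^2\ge1-\varepsilon$, which proves (b). ∎

## Appendix D: Proof of Theorem 4

### 1) Parameters

Set

$$
\tau=\frac{\varepsilon B(1-B)}{20},\quad\rho=\frac\tau8,\quad\bar a=\frac{2B}{1-B},\quad Q=1+2\bar a,\quad d=\frac{\tau\rho}{8Q^2}.
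$$

Choose an integer $c$ with $d(1+\tau)^{c-1}\ge2$. Then set

$$
\pi=\min\Bigl\{\frac12,\frac{\tau\rho}{c\bar a}\Bigr\},\quad\zeta=\tau^2\pi^2,\quad G=2\Bigl(\frac{\bar a}\pi+1\Bigr),\quad\pi'=\frac{\tau\rho}G,\quad\xi=\frac{\zeta}{2\ln(12/\pi')}.
$$

Class 1 has $K=1$ and source parameters $(\pi,1/\pi)$. Its long sessions use one c-server, with arrival rate $\rho/\pi$ and departure rate $1$. Its short sessions use $c$ c-servers, with arrival rate $a/\pi$ and departure rate $1/\pi$. Equation (5) becomes

$$
\frac1x=1+\frac{a(1+\pi)}2+\frac{2\rho}{1+\pi}.
$$

Choose $a$ so that $x=1-B$. Since $2\rho\le B/2$, we have $B/2\le a\le\bar a$. Each VBS of class 1 then carries the load $(1-B)(\rho+c\pi a)\le(1-B)(1+\tau)\rho$.

Class 2 has source parameters $(\pi',1)$ and only long sessions, which arrive at rate $G/\xi$. It has $K'\ge2/\xi$ r-servers, with $K'$ large enough that its radio blocking is at most $B$. Such a $K'$ exists because, given the path of the source, the occupancy is dominated by a Poisson variable of mean $G/\xi$.

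Write $M=M_1$, and let $M\ge1/\xi$. Class 2 has total offered load at most $2\tau\rho M$. Hence

$$
(1-\varepsilon)\frac m{1-B}\le(1-\varepsilon)\Bigl(1+\frac{3\tau}{1-B}\Bigr)\rho M\le(1-4\tau)\rho M .
$$

It suffices to treat $N\le(1-4\tau)\rho M$. All estimates below are uniform in such $N$.

### 2) The three sets

Let $L$ be the number of long sessions in both classes, and $J$ the number of short sessions. Put $F=N-L$. The number of idle c-servers is $s=F-cJ$. Define

$$
\mathcal C=\{F\le c\tau\pi M/2\},\qquad\mathcal O=\{F\ge c\tau\pi M\}.
$$

Let $\mathcal B$ consist of the states in which at least one of the following holds:

- more than $2\pi M$ VBSs of class 1 are on;
- fewer than $(1-2\tau)\pi M$ VBSs of class 1 are on and hold no long session.

To bound $\Pr\{\mathcal B\}$, compare with the system that has the same sources, arrivals and durations but admits everything. There, a VBS of class 1 holds $\rho$ long sessions on average. The balance relation (4) holds for expected counts as well, and gives

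$$
\mathrm E[\text{number of long sessions};\ \text{on}]=\frac{2\rho\pi}{1+\pi}\le\tau\pi .
$$

So in that system each VBS of class 1 is, independently, on and free of long sessions with probability at least $(1-\tau)\pi$. Any such VBS has the same property in the actual pool. Hoeffding's inequality, applied to both conditions, gives

$$
\Pr\{\mathcal B\}\le2e^{-2\zeta M}. \tag{12}
$$

### 3) Escape

Outside $\mathcal C\cup\mathcal O\cup\mathcal B$ we have $J\le F/c<\tau\pi M$. At least $(1-3\tau)\pi M$ VBSs of class 1 are therefore on and idle. The session transitions have the following total rates.

| Transition | Total rate |
|---|---|
| Long admission | at least $(1-3\tau)\rho M$ if $s\ge1$; zero if $s=0$ |
| Long departure | at most $(1-4\tau)\rho M$ |
| Short admission | at most $2\bar aM$ |
| Short departure | at most $\tau M$; at least $\tau M/2$ if $s=0$ |

The last three rates sum to at most $QM$.

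Start from such a state with $F=y$, and run the chain until $F$ changes or $\mathcal B$ is reached. We claim that this run ends with an increase of $F$ with probability at most $1/(1+\omega(y))$, where

$$
\omega(y)=\begin{cases}1+\tau,& c\nmid y,\\ d,& c\mid y.\end{cases}
$$

If $c\nmid y$, then $s\equiv y\pmod c$ forces $s\ge1$ throughout the run. The rate of decrease of $F$ is then always at least $1+\tau$ times its rate of increase, which proves the claim.

If $c\mid y$, count reaching $\mathcal B$ as a success in each of the next two statements. From $s=0$, the next session transition is a short departure with probability at least $\tau/(2Q)$, and it makes $s=c$. From $s\ge1$, the next session transition is a long admission with probability at least $\rho/(4Q)$. So the run ends without an increase with probability at least $d$. Since $1-d\le1/(1+d)$, the claim follows.

Let $y_0=\lfloor c\tau\pi M/2\rfloor$ and $y_1=\lceil c\tau\pi M\rceil$. Define an increasing function $\psi$ by

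$$
\psi(y_0)=0,\qquad\psi(y_0+1)=1,\qquad\psi(y+1)-\psi(y)=\omega(y)\bigl(\psi(y)-\psi(y-1)\bigr).
$$

Observe $\psi(F)$ at the ends of successive runs, replace it by $0$ once $\mathcal B$ is reached, and stop on $\mathcal C\cup\mathcal O$. By the claim, its expected next value from level $y$ is at most

$$
\psi(y-1)+\frac{\psi(y+1)-\psi(y-1)}{1+\omega(y)}=\psi(y).
$$

It is therefore a nonnegative supermartingale. Any $c$ consecutive values of $\omega$ have product at least $2$. By optional stopping, we may take

$$
q_{\rm out}=1/\psi(y_1)=O\bigl(2^{-\tau\pi M/2}\bigr)=O(e^{-\zeta M}). \tag{13}
$$

### 4) Entry

From any initial state, a source of class 2 is on throughout $[1,3]$ with probability at least $\pi'(1-e^{-1})e^{-2}\ge\pi'/12$. Condition on this event for all $M_2$ of them.

At most $N/K'\le\xi M/2$ VBSs of class 2 can have all their r-servers busy. During $[1,3]$, long sessions are therefore admitted at rate at least $GM/2$ whenever $s\ge1$. Outside $\mathcal C$, the drift of $F+J$ is at most

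$$
\begin{cases}\rho M+\bar aM/\pi-GM/2,& s\ge1,\\ \rho M-\tau M/2,& s=0.\end{cases}
$$

The second line uses $J=F/c>\tau\pi M/2$. Both expressions are at most $-\tau M/4$, while $0\le F+J\le2N\le\tau M/4$.

By Dynkin's formula, the expected time spent in $[1,3]$ before reaching $\mathcal C$ is at most $1$. So $\mathcal C$ is reached with probability at least $1/2$. We may take $T=3$ and

$$
q_{\rm in}=\tfrac12(\pi'/12)^{\lceil\xi M\rceil}\ge\frac{\pi'}{24}\,e^{-\zeta M/2}. \tag{14}
$$

### 5) Blocking

Since $\Lambda=O(M)$, Lemma 1 and (12)–(14) give $\Pr\{\mathcal O\}=O(Me^{-\zeta M/2})$. Hence $\mathrm EJ\le\tau\pi M+M\Pr\{\mathcal O\}=\tau\pi M+o(1)$.

The mean admission rate of the pool equals its mean departure rate. For large $M$, this is

$$
\mathrm EJ/\pi+\mathrm EL\le(\tau+\rho)M+o(1)\le2\tau M.
$$

Short sessions alone arrive at mean rate $aM\ge BM/2$. Therefore $1-P^{\rm b}(N)\le4\tau/B\le\varepsilon$. ∎

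## References

[1] J. Liu, S. Zhou, J. Gong, Z. Niu, and S. Xu, "Statistical multiplexing gain analysis of heterogeneous virtual base station pools in cloud radio access networks," arXiv:1605.06653, 2016.

[2] J. Liu, S. Zhou, J. Gong, Z. Niu, and S. Xu, "On the statistical multiplexing gain of virtual base station pools," in *Proc. IEEE GLOBECOM*, 2014, pp. 2283–2288.

[3] L. Wang and S. Zhou, "On the fronthaul statistical multiplexing gain," arXiv:1701.08266, 2017.

[4] I.-A. Chousainov, I. Moscholios, A. Kaloxylos, and M. Logothetis, "Performance evaluation in single or multi-cluster C-RAN supporting quasi-random traffic," *J. Commun. Softw. Syst.*, vol. 16, no. 2, pp. 170–179, 2020.

[5] I.-A. Chousainov, I. Moscholios, P. Sarigiannidis, and M. Logothetis, "Multiservice loss models in C-RAN supporting compound Poisson traffic," *Electronics*, vol. 11, 2022.

[6] R. J. Gibbens, P. J. Hunt, and F. P. Kelly, "Bistability in communication networks," in *Disorder in Physical Systems*. Oxford Univ. Press, 1990.

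[7] N. G. Bean, R. J. Gibbens, and S. Zachary, "Dynamic and equilibrium behavior of controlled loss networks," *Ann. Appl. Probab.*, vol. 7, pp. 873–885, 1997.

[8] N. Antunes, C. Fricker, P. Robert, and D. Tibi, "Stochastic networks with multiple stable points," *Ann. Probab.*, vol. 36, no. 1, pp. 255–278, 2008.

[9] D. Tibi, "Metastability in communication networks," arXiv:1002.0796, 2010.

[10] A. A. Puhalskii, "On the metastability of a loss network with diminishing rates," arXiv:2201.03273, 2022.

[11] S. Zachary and I. Ziedins, "Loss networks," arXiv:0903.0640, 2009.

[12] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 2nd ed. Springer, 1998.

[13] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, pp. 502–525, 1982.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
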